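# Corner Expansion: A Short Proof of the CoP Privacy Bound Under Its Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated perturbation (CoP) releases a multidimensional record one attribute at a time, choosing each locally private mechanism according to earlier outputs. Its privacy theorem bounds the leakage about a target attribute by that attribute's budget plus a sum of pairwise terms. The published proof works in a Markov model where the other attributes are conditionally independent given the target, and it uses three auxiliary results to solve a fractional optimization problem.

In this paper, we prove the theorem in the same model without solving any optimization problem. We write the probability of a report as one sum of nonnegative terms and compare it term by term. The argument covers any number of attributes, unequal budgets, and the random traversal of CoP. It also bounds the leakage for every joint distribution on finite alphabets, by an expression that equals the published bound in the Markov model. Two examples show that the pairwise bound can fail outside that model.

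**Keywords:** Local differential privacy, Correlated attributes, Staircase mechanisms

## 1 Introduction

When the attributes of a user record are dependent, the report of one attribute carries evidence about the others. Under local differential privacy (LDP), a collector can account for this by adding all per-attribute budgets. That sum is safe, but it is pessimistic when dependencies are weak. Jayawardana, Ding, and Thilakarathna [6] give a dependency-aware bound for their mechanism CoP. This result, [6, Theorem 4.1], is the privacy guarantee of CoP and the basis of its budget calibration.

The existing proof [6, Appendix B.3] has four steps:

- (i) factor the likelihood ratio for three attributes perturbed in a fixed order;
- (ii) maximize each factor, using the monotonicity of a linear-fractional function to restrict the maximizer to two levels;
- (iii) optimize again to find the ratio of these levels;
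- (iv) pass to $n$ attributes by asserting that the longest chain leaks the most.

Step (i) uses conditional independence given the target attribute. The random traversal that CoP performs is not treated.

We replace these steps with one identity, which we call the **corner expansion**. For a fixed output, the likelihood vector of an LDP mechanism lies in a cube, so it is an average of the corners of that cube. This fact is known from the theory of staircase mechanisms [2, 10]. Applying it to all attributes *before forming any ratio* moves the mechanisms, the dependency graph, and the traversal into nonnegative weights whose values are never needed.

Section 2 fixes the model. Section 3 states the guarantee, and Section 4 examines its tightness and its assumption. The proofs are in Appendix A and rely on no cited result.

Our **contributions** are as follows.

1. We prove [6, Theorem 4.1], in the Markov model of [6], with no auxiliary lemma, calculus, or case analysis.
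2. The same proof gives a bound for arbitrary joint distributions on finite alphabets. The Markov model is needed only to rewrite this bound in pairwise form.
3. We exhibit CoP instances outside the Markov model that violate the pairwise bound. Hence, no proof of that bound can simply drop the assumption.

## 2 Preliminaries and Problem Statement

### 2.1 Local Differential Privacy

All alphabets are finite, and all privacy budgets are positive.

**Definition 2.1.** *A mechanism $Q$ is $\varepsilon$-LDP if $Q(b|a)\le e^{\varepsilon}Q(b|a')$ for every output $b$ and all inputs $a,a'$.*

### 2.2 Coordinated Perturbation

Let $X=(X_1,\dots,X_n)$ be a record with $X_j\in\mathcal X_j$, and let $Y=(Y_1,\dots,Y_n)$ be its report. CoP traverses a public dependency graph from randomly chosen starting attributes. It perturbs each attribute with an *atomic mechanism* (AM), selected by the output of the parent attribute if there is one [6, Section 4.7]. We draw all random choices of the traversal in advance and call them the *seed*. Only two properties of CoP matter for the upper bounds.

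- **(P1)** Each attribute $X_j$ is perturbed exactly once, by an $\varepsilon_j$-LDP AM that takes $X_j$ as input and uses fresh randomness.
- **(P2)** The next attribute and its AM are determined by the seed and the outputs produced so far. The seed is drawn independently of the record.

### 2.3 Threat Model

The adversary knows the mechanism and the distribution of $X$, observes $Y$, and targets an attribute $X_i$. Throughout, $u$ denotes a full record, and $x,x'$ denote values of $X_i$ with positive probability. We write $p(y|u)$ for the probability of report $y$ on input $u$, and $p(y|x)$ for $p(Y=y\mid X_i=x)$. The *privacy leakage* of $X_i$ is

$$L_{X_i}=\max_{y,x,x'}\ \ln\frac{p(y|x)}{p(y|x')},\tag{1}$$

where reports of probability zero are omitted.

For $j\ne i$, let $G_{j,i}$ and $G'_{j,i}$ be the probability vectors of $X_j$ given $X_i=x$ and $X_i=x'$, respectively. The **Markov model** for the target $X_i$ is

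$$p\big((u_j)_{j\ne i}\mid X_i=x\big)=\prod_{j\ne i}G_{j,i}(u_j)\qquad\text{for all }x\text{ and }(u_j)_{j\neq i}.\tag{2}$$

This is the assumption made in [6], although it is not repeated in the theorem statement there. Section 4.4 of [6] announces a Markov model. Figure 12 specifies it, and the factorization between equations (33) and (34) of [6] uses exactly (2).

### 2.4 Problem Statement

Define the pairwise bound

$$B_i^{\rm pair}=\varepsilon_i+\max_{x,x',\,(C_j)_{j\ne i}}\ \sum_{j\ne i}\ln\frac{C_j^{T}G_{j,i}}{C_j^{T}G'_{j,i}},\qquad C_j\in\{1,e^{\varepsilon_j}\}^{\mathcal X_j}.\tag{3}$$

Our goal is to prove the claims of [6, Theorem 4.1]: in the Markov model, $L_{X_i}\le B_i^{\rm pair}\le\varepsilon$, and the worst-case leakage of CoP is $\sum_j\varepsilon_j$. Here, $\varepsilon\ge\sum_j\varepsilon_j$ is the total budget. If the budgets are instead calibrated against (3), as in [6, Section 4.5], then $B_i^{\rm pair}\le\varepsilon$ is the calibration requirement itself.

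## 3 Privacy Guarantee of CoP

Let $C=(C_1,\dots,C_n)$ range over all tuples of *corners* $C_j\in\{1,e^{\varepsilon_j}\}^{\mathcal X_j}$, and define

$$F_C(x)=\mathbb E\Big[\prod_{j\ne i}C_j(X_j)\ \Big|\ X_i=x\Big],\qquad B_i=\varepsilon_i+\max_{x,x',C}\ \ln\frac{F_C(x)}{F_C(x')}.\tag{4}$$

**Theorem 3.1.** *Every mechanism satisfying (P1) and (P2), in particular CoP, is $(\sum_j\varepsilon_j)$-LDP. For every distribution of $X$ and every target $X_i$,*

$$L_{X_i}\ \le\ B_i\ \le\ \sum_{j\in[n]}\varepsilon_j.\tag{5}$$

*If the Markov model (2) holds, then $B_i=B_i^{\rm pair}$.*

Appendix A.1 contains the proof. Theorem 3.1 gives all the upper bounds required in Section 2.4. Next, we show that the worst case is attained.

## 4 Analyzing Tightness and the Markov Model

### 4.1 Tightness

**Proposition 4.1.** *Fix any budgets $\varepsilon_1,\dots,\varepsilon_n$.*

*(a) There is a CoP instance satisfying (2) with $L_{X_i}=\sum_j\varepsilon_j$.*

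*(b) For every distribution in which $X_i$ is not constant, some mechanism satisfying (P1) and (P2) has $L_{X_i}=B_i$.*

See Appendix A.2 for the proof. Part (a) completes the claims of Section 2.4. By part (b), $B_i$ cannot be improved using only the distribution, the budgets, (P1), and (P2). The particular AMs computed by CoP may leak less.

### 4.2 Role of the Markov Model

**Proposition 4.2.** *There are CoP instances with three attributes and $L_{X_1}>B_1^{\rm pair}$. This can happen (a) when the attributes are pairwise independent, and (b) when $X_1\to X_2\to X_3$ is a Markov chain.*

Appendix A.3 gives both examples. Part (b) shows that a single-parent factorization of the data is not a substitute for (2).

## 5 Discussion

**Source of the simplification.** The expansion contains only corners from the start, so steps (ii) and (iii) of the earlier proof disappear, together with Lemma B.1 and Propositions B.2 and B.3 of [6]. Nonnegative weights remain nonnegative under multiplication and averaging. Thus, general $n$ and random traversal need no separate argument, and step (iv) disappears as well.

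**Budget calibration.** The guarantee $\sum_j\varepsilon_j$ holds for all data. A calibration based on (3) is justified for each target that satisfies (2). For other targets, $B_i$ remains valid. However, it depends on the full joint distribution, and we do not claim an efficient algorithm for computing it.

## 6 Related Work

Two lines of work are relevant: (i) leakage bounds for correlated data, and (ii) extremal private mechanisms.

### 6.1 Leakage Under Correlation

**Pairwise Analysis.** Cao et al. [4] compute leakage under temporal correlations by linear-fractional programming. Jayawardana et al. [7, 8] maximize the ratio $C^TG/C^TG'$ for a pair of attributes and add the pairwise leakages. The proof in [6] carries this approach to coordinated mechanisms. It is the only earlier proof of the CoP theorem that we know.

**Joint Analysis.** Ghosh and Kleinberg [5] study worst-case inference from differentially private mechanisms on correlated data. Amorino and Gloter [1] bound the leakage about one component when the components pass through independent private channels. Song and Chaudhuri [11] show that inferential guarantees need not add across releases. Proposition 4.2 is an instance of this phenomenon, and its part (a) uses the classical parity example of pairwise independence.

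### 6.2 Extremal Mechanisms

**Staircase Patterns.** The corners $C_j$ are the staircase patterns of Kairouz, Oh, and Viswanath [10]. The decomposition of one likelihood vector into corners, in the form we use, appears in the proof of Lemma 1 of Amorino and Gloter [2].

**Adaptive Protocols.** The product form of a transcript probability is the standard rectangle property of randomized protocols (see, e.g., [3]). Reducing an adaptive composition to extremal mechanisms is also the idea behind the optimal composition theorem [9].

**Summary and Gap.** Both ingredients of our proof are known. Our contribution is to combine them for the whole CoP report, which removes the optimization from the analysis and isolates the one use of the Markov model.

## 7 Conclusion

The privacy theorem of CoP follows from a term-by-term comparison in a single nonnegative expansion. The resulting bound holds for all joint distributions on finite alphabets. It takes the published pairwise form when the other attributes are conditionally independent given the target, and the pairwise form can fail otherwise.

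## A Proof of Theorems

### A.1 Proof of Theorem 3.1

*Proof.* **Expansion.** Fix a report $y$ and a seed $r$. Replay the traversal with the coordinates of $y$ as its outputs. By (P2), this determines an AM $Q_j$ for each attribute without reference to the record. A run on record $u$ with seed $r$ returns $y$ exactly when each of its $n$ draws agrees with the replay. Hence, by (P1),

$$p(y|u,r)=\prod_{j\in[n]}Q_j(y_j|u_j).$$

Let $m_j\ge0$ be the smallest entry of the vector $Q_j(y_j|\cdot)$. By LDP, this vector lies in the cube $[m_j,e^{\varepsilon_j}m_j]^{\mathcal X_j}$, so it is a convex combination of the corners $m_jC_j$ of that cube. Multiply out these $n$ combinations and average over $r$, whose law does not depend on $u$. This gives

$$p(y|u)=\sum_C w_C\prod_{j\in[n]}C_j(u_j),\tag{6}$$

with weights $w_C\ge0$ that do not depend on $u$.

**Comparison.** Changing $u$ changes each product in (6) by a factor of at most $e^{\sum_j\varepsilon_j}$, so the mechanism is $(\sum_j\varepsilon_j)$-LDP. Next, average (6) over the record given $X_i$. Using $C_i(x)\le e^{\varepsilon_i}C_i(x')$ and the definition (4) of $B_i$,

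$$p(y|x)=\sum_C w_C\,C_i(x)F_C(x)\ \le\ e^{B_i}\sum_C w_C\,C_i(x')F_C(x')=e^{B_i}p(y|x').$$

Thus, $L_{X_i}\le B_i$. Since $1\le F_C\le e^{\sum_{j\ne i}\varepsilon_j}$, we also have $B_i\le\sum_j\varepsilon_j$. Finally, under (2), the expectation in (4) factors as $F_C(x)=\prod_{j\ne i}C_j^TG_{j,i}$, and likewise for $x'$. Therefore, $B_i=B_i^{\rm pair}$. □

### A.2 Proof of Proposition 4.1

**Intermediate result.** To ensure that our examples are CoP instances, we first identify its AMs in one setting. Take the 0–1 loss and the calibration tolerance $\alpha=1$, both of which are used in [6]. The calibration constraint [6, (20)] is then vacuous. Thus, the program [6, (19)] maximizes $\sum_bQ(b|b)$ over $\varepsilon_j$-LDP mechanisms from $\mathcal X_j$ to itself. With $t=|\mathcal X_j|$, LDP gives

$$t=\sum_{a,b}Q(b|a)\ \ge\ \big(1+(t-1)e^{-\varepsilon_j}\big)\sum_bQ(b|b).$$

Equality holds exactly when $Q(b|a)=e^{-\varepsilon_j}Q(b|b)$ for all $a\ne b$. The row sums then force all $Q(b|b)$ to be equal. Hence, the unique optimum is generalized randomized response, whatever the parent's output. In this setting, CoP therefore satisfies

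$$p(y|u)=\kappa\prod_{j:\,u_j=y_j}e^{\varepsilon_j}\tag{7}$$

for a constant $\kappa>0$.

*Proof.* (a) Let all attributes equal the same uniform bit. Given $X_i$, they are constant, so (2) holds. By (7), the all-zero report has $p(y|0)/p(y|1)=e^{\sum_j\varepsilon_j}$. Together with (5), this gives equality.

(b) Choose $x,x',C$ attaining the maximum in (4). We may take $x\ne x'$, since all-ones corners give the ratio 1 for any pair. As $F_C$ does not involve $C_i$, we may also take $C_i(x)=e^{\varepsilon_i}$ and $C_i(x')=1$. Perturb the attributes independently into bits, with

$$Q_j(1|a)=\frac{C_j(a)}{1+e^{\varepsilon_j}}.$$

Both output probabilities lie in $\{1/(1+e^{\varepsilon_j}),\,e^{\varepsilon_j}/(1+e^{\varepsilon_j})\}$, so $Q_j$ is $\varepsilon_j$-LDP. The all-ones report has likelihood ratio $e^{\varepsilon_i}F_C(x)/F_C(x')=e^{B_i}$, and (5) again gives equality. □

### A.3 Proof of Proposition 4.2

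*Proof.* Use the setting of (7) with $\varepsilon_1=\varepsilon_2=\varepsilon_3=\ln3$. Then $p(y|u)=\kappa\,3^k$, where $k$ counts the coordinates in which $u$ and $y$ agree.

(a) Let $X$ be uniform on $\{000,011,101,110\}$. The attributes are pairwise independent, so $G_{j,1}=G'_{j,1}$ and $B_1^{\rm pair}=\ln3$. However, for $y=000$,

$$\frac{p(y\mid X_1=0)}{p(y\mid X_1=1)}=\frac{27+3}{3+3}=5>3.$$

(b) Let $\mathcal X_1=\mathcal X_3=\{0,1\}$ and $\mathcal X_2=\{0,1,\bot\}$. Let $X$ be uniform on

$$\{(0,0,1),\ (0,\bot,0),\ (1,1,1),\ (1,\bot,0)\}.$$

Since $X_3$ is a function of $X_2$, the sequence $X_1\to X_2\to X_3$ is a Markov chain. Since $X_3$ is independent of $X_1$, it contributes zero to (3). The contribution of $X_2$ is

$$\max_{x,x',C_2}\ \ln\frac{C_2(x)+C_2(\bot)}{C_2(x')+C_2(\bot)}=\ln\frac{3+1}{1+1}=\ln2.$$

Thus, $B_1^{\rm pair}=\ln6$. However, for $y=(0,0,1)$,

$$\frac{p(y\mid X_1=0)}{p(y\mid X_1=1)}=\frac{27+3}{3+1}=7.5>6.\qquad\square$$
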